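\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\textbf{Estimate}}
\newcommand{\Solve}{\textbf{Solve}}
\newcommand{\Screen}{\textbf{Screen}}
\newcommand{\Fit}{\textbf{Fit}}
\newcommand{\Grow}{\textbf{Grow}}

\title{Damped Online Orthogonal Matching Pursuit\\ and the Optimal Cost of Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

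\begin{document}
\maketitle

\begin{abstract}
Online Orthogonal Matching Pursuit (OOMP), due to Saad, Blanchard and Arlot, recovers the support of an $s$-sparse regression vector in $\R^d$ from a stream, paying for each entry it reads. We determine the cost of this task. Let $b_1\le\dots\le b_s$ be the magnitudes of the non-zero coefficients, let $\delta$ be the error probability, and put $H_\delta=\max_k\log(k/\delta)/b_k^2$. Under the assumptions of OOMP, we give a one-pass procedure whose runtime is $O(dH_\delta)$ plus a term independent of $d$. If $s$ is unknown, at most an iterated logarithm is lost. We also prove that $\Omega((d-s)H_\delta)$ entries must be read, for every list of coefficients of norm at most $1/16$. For coefficients of equal size, the OOMP bound of $(sd+s^4)/b_1^2$ becomes $d/b_1^2$, up to logarithms. A second procedure is optimal up to a logarithm in large dimension without any irrepresentable condition.
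\end{abstract}

\section{Introduction}

When observations are plentiful and features are numerous, the obstacle to feature selection is the work of reading and processing the data. It is then natural to look at each observation once, and only at those coordinates that are still of interest.

Consider the linear model $y=\ip{x}{\beta^*}+\epsilon$, where $x\in\R^d$ is random, $\E[\epsilon|x]=0$, and $y$ and the coordinates of $x$ are bounded. The goal is to find $S^*=\mathrm{supp}(\beta^*)$, a set of size $s$, with probability at least $1-\delta$. The learner may request any subset of the coordinates of a fresh observation, at unit cost per coordinate. The covariance of $x$ is unknown. We write $b_1\le\dots\le b_s$ for the magnitudes of the non-zero coefficients.

This problem was posed by Saad, Blanchard and Arlot \cite{SBA}, who analysed their algorithm OOMP under the Irrepresentable Condition (IC) and the Restricted Isometry Property (RIP). Suppose that $k$ features have been selected and that $z$ is the largest covariance between a feature and the residual. Their main result (Theorem~5.2) bounds the cost of the next selection by $(d+k^3)\max\{z^{-2},\sqrt k/z\}$, up to logarithms. For coefficients of equal size, the total is $(sd+s^4)/b_1^2$, again up to logarithms. They give no lower bound, and we know of no better upper bound under their assumptions.

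Several related settings have been studied. Batch OMP \cite{Zhang09} costs about $sd\log(d)/b_1^2$. Streaming methods \cite{ANW,SWL,JKT} reach at best a squared Euclidean error of order $s\log(d)/n$ from $n$ observations, so thresholding on the basis of this guarantee also costs at least $sd\log(d)/b_1^2$. See \cite{MS} for a method with partial observations and \cite{SZZ} for one with dependent data. For designs with i.i.d.\ sub-Gaussian entries, Chen, Li, Tian and Zhu \cite{CLTZ} recently obtained variable selection in nearly linear time. Their method stores the sample and, at constant noise level, reads at least of order $d\log(d)/b_1^2$ entries. The closest rate comes from adaptive sensing \cite{HCN,MN,Castro}, where each coordinate can be tested separately. There, Malloy and Nowak \cite{MN} showed that $s$ signals of equal strength can be located with a budget proportional to $d\log s$ instead of $d\log d$. In regression with correlated features, a relevant feature may be uncorrelated with $y$ and an irrelevant one strongly correlated with it, so separate tests are not available.

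We show that the cost of the regression problem is governed by
\begin{equation}\label{eq:H}
H_\delta:=\max_{1\le k\le s}\frac{\log(k/\delta)}{b_k^2}.
\end{equation}
This quantity lies between $\log(1/\delta)/b_1^2$ and $\log(s/\delta)/b_1^2$, and does not involve $d$.

\subsection{Main contributions}

Below, $J$ is of order $\log(1/b_1)$, and constants depend only on the parameters of the assumptions.
\begin{itemize}
\item Under the assumptions of \cite{SBA}, with $s$ known, a one-pass procedure with $O(d)$ memory recovers $S^*$ in time $O(dH_\delta+s\log(sJ)/b_1^2)$. It uses no information on the size of the coefficients. With $s$ unknown, the extra cost is $O(d\log(\min\{s,J\})/b_1^2)$. In both cases the selected set stays inside $S^*$ throughout the run (Theorem~\ref{th:main}).
\item The same theorem bounds the \emph{cumulative} cost of all selections down to covariance level $z$ by $d/z^2$, up to a logarithm. The bound of \cite{SBA} charges this amount to each selection, together with a term cubic in $k$.
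\item For every list of coefficients of norm at most $1/16$, any procedure must read $\Omega((d-s)H_\delta)$ entries, even if it knows $s$, the coefficient values and the law of $x$ (Theorem~\ref{th:lower}). For known $s$ and $d\ge2s\log(sJ)$, the two bounds match up to a constant.
\item If $s$ is known and RIP holds at a constant multiple of $s$, IC can be dropped. The cost is then $O((d+s^2G)G/b_1^2)$, where $G=\log(sJ/\delta)$ (Theorem~\ref{th:noic}).
\end{itemize}

\paragraph{Organization} Section~\ref{sec:oracle} explains the method at the population level. Section~\ref{sec:online} gives the online procedure, and Section~\ref{sec:sub} its two subroutines. Section~\ref{sec:guar} contains the upper and lower bounds, and Section~\ref{sec:noic} treats designs without IC. The proofs are in the appendices.

\subsection{Notations used}

We write $[d]=\{1,\dots,d\}$, and assume $1\le s<d$ and $\delta\in(0,1/2]$. The covariance matrix of $x$ is $\Sigma$, and $\|u\|_\Sigma^2=u^t\Sigma u$. A subscript $S$ restricts a vector or a square matrix to the indices in $S$. Vectors indexed by $S$ are extended by zero when needed. The risk is $\risk(\beta)=\E(y-\ip{x}{\beta})^2$, and $\beta^S$ minimizes it among vectors supported on $S$. The \emph{scores} at $\beta$ are the coordinates of
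\[
Z(\beta):=\E[x(y-\ip{x}{\beta})]=\Sigma(\beta^*-\beta).
\]
The vector $Z^S:=Z(\beta^S)$ vanishes on $S$. Finally, $J(a):=3+\max\{0,\log(1/a)\}$ and $J:=J(b_1)$.

\section{Damped OMP: the oracle version}\label{sec:oracle}

\subsection{Assumptions}

We use the four assumptions of \cite{SBA}. As there, the constants $\mu,\rho,L,M$ are known. For $j\notin S$, let $\gamma^S_j=\Sigma_S^{-1}\mathrm{Cov}(x_S,x_j)$, and let $\mu_S=\max_{j\notin S}\|\gamma_j^S\|_1$.

\begin{assumption}\label{a:lin}
$\E[x]=0$ and $y=\ip{x}{\beta^*}+\epsilon$, with $\E[\epsilon|x]=0$.
\end{assumption}
\begin{assumption}[IC]\label{a:ic}
$\mu_S<1$ whenever $|S|=s$, and $\mu_{S^*}\le\mu<1$.
\end{assumption}
\begin{assumption}[RIP]\label{a:rip}
The eigenvalues of $\Sigma_S$ lie in $[\rho,L]\subset(0,\infty)$ whenever $|S|=s$.
\end{assumption}
\begin{assumption}\label{a:bd}
Almost surely, $|y|<1$ and $\|x\|_\infty<M$.
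\end{assumption}

Dividing $x$ by $M$, \emph{we take $M=1$ in all algorithms and in their analysis}. Then $\rho\le1$. The letter $\kappa$ denotes a constant depending only on $\mu,\rho,L,M$, whose value may change from line to line.

If $u$ is supported on $S$ and the eigenvalues of $\Sigma_S$ are at least $\rho$, then
\begin{equation}\label{eq:norms}
\|u\|_1\le\sqrt{|S|/\rho}\,\|u\|_\Sigma,\qquad
\|u\|_\Sigma\le\sqrt{|S|/\rho}\,\|(\Sigma u)_S\|_\infty .
\end{equation}
The first bound is Cauchy--Schwarz. The second follows from it and $\|u\|_\Sigma^2\le\|u\|_1\|(\Sigma u)_S\|_\infty$.

\subsection{Oracle procedure}

\begin{lemma}\label{lem:max}
Suppose Assumptions~\ref{a:lin}--\ref{a:rip} hold, and let $u$ be supported on $S\subseteq S^*$. Then
\[
\text{(i) }\|\Sigma u\|_\infty=\|(\Sigma u)_S\|_\infty,\quad
\text{(ii) }\max_{j\notin S^*}|(\Sigma u)_j|\le\mu\|\Sigma u\|_\infty,\quad
\text{(iii) }\|u\|_\infty\le\frac2\rho\|\Sigma u\|_\infty .
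\]
Consequently, every $\beta$ supported on $S$ satisfies
\begin{equation}\label{eq:cons}
\max_{i\notin S}|\beta_i^*|\le\frac2\rho\|Z(\beta)\|_\infty,\qquad \|Z^S\|_\infty\le2\|Z(\beta)\|_\infty .
\end{equation}
\end{lemma}

Put $\alpha=(1-\mu)/8$. Suppose that $\beta$ is supported on $S\subseteq S^*$ and that $\|Z(\beta)\|_\infty\le\lambda$. The oracle procedure adds to $S$ every $j$ with $|Z_j(\beta)|>(1-3\alpha)\lambda$. By (ii), these features belong to $S^*$. It then moves only part of the way to the least squares fit:
\[
\beta\leftarrow\beta+\alpha(\beta^S-\beta).
\]
The selected scores are multiplied by $1-\alpha$. By (i), the others change by at most $\alpha\lambda$. Thus a single scan of the features lowers the bound on all scores by a constant factor, however many features remain.

\medskip\noindent\textbf{Remark:} Part (ii) is the usual argument for OMP; see \cite{Tropp} and \cite[Lemma~2.1]{SBA}. Parts (i) and (iii) rest on the passage of IC to smaller sets (see \cite{MSP}) and on diagonal dominance of $\Sigma_{S^*}^{-1}$, whose role in least angle regression is discussed in \cite{Duan}. Partial steps are familiar from \cite{LARS}, and selection by thresholding from \cite{StOMP}.

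\section{Damped Online OMP}\label{sec:online}

\subsection{Settings}

Data are accessed as in \cite{SBA}. The response is coordinate $d+1$, and for $F\subseteq[d+1]$ the call \textbf{query-new}$(F)$ reveals the coordinates in $F$ of a new independent observation. The \emph{cost} of a run is the number of entries read plus the number of operations on reals (arithmetic, comparisons, $\exp$, $\log$ and square roots).

We fix
\begin{gather*}
K=\frac{32L}{\alpha},\qquad \eta=\min\Big\{\alpha,\sqrt{\frac{\rho}{4K}}\Big\},\qquad A=\frac{27}{\eta^2},\\
\lambda_t=(1-\alpha/2)^t,\qquad \bar\ell_t=\log\frac{100d(t+1)^2}{\delta}.
\end{gather*}
Given the current $S$ and $\beta$, the call $\Est(F,n)$ reads the coordinates $F\cup S\cup\{d+1\}$ of $\lceil An\rceil$ new observations. It returns the empirical mean of $x_j(y-\ip{x}{\beta})$ for each $j\in F$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} imitates the oracle procedure. One pass through its loop is called a \emph{stage}. The subroutine \Screen{} proposes candidates, and \Solve{} computes the partial step. The vector $v\in\R^d$, called the \emph{tracker}, is a rough estimate of $Z(\beta)$. It is created inside \Screen{}, which records its \emph{size} $N$ and the level $\lambda^\circ$ at which it was created.

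\begin{algorithm}[ht]
\caption{Damped OOMP$(\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$, $\beta\gets0$, $N\gets0$
\FOR{$t=0,1,2,\dots$}
\STATE $q_t\gets s-|S|$ if $s$ is known; otherwise $q_t\gets1+\#\{\text{earlier stages that enlarged }S\}$
\STATE $\ell_t\gets\log(100q_t^2/\delta)$
\STATE $F'_t\gets\Screen(\ell_t)$, \quad $F_t\gets\Screen\big(\ell_t+\log(1+2|F'_t|)\big)$
\STATE $\hat Z\gets\Est(F_t\cup S,\ \bar\ell_t/\lambda_t^2)$
\STATE $S\gets S\cup\{j\in F_t:|\hat Z_j|>(1-3\alpha)\lambda_t\}$
\STATE $\Delta\gets2\alpha\lambda_t\,\Solve\big(S,\hat Z_S/(2\lambda_t),\eta/2,\bar\ell_t\big)$, \quad $\beta\gets\beta+\Delta$
\STATE Subtract from $v$ the mean of $x\ip{x}{\Delta}$ over $n_t=\lceil\alpha AN|S|\lambda^\circ\lambda_t/\rho\rceil$ new observations
\STATE \textbf{if} $s$ is known and $|S|\ge s$ \textbf{then return} $S$
\ENDFOR
\STATE \textbf{On interrupt: return} $S$
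\end{algorithmic}
\end{algorithm}

Lines 8 and 9 are skipped when $S=\emptyset$. The first call to \Screen{} estimates how many features are about to enter. The second uses this count to choose a confidence level at which none of them is missed.

\section{Instantiation of the Optimization and Screening Procedures}\label{sec:sub}

\paragraph{Optimization procedure:} By Lemma~\ref{lem:max}(i), it suffices to solve a system $\Sigma_Sw=g$ with a residual that is small in the supremum norm. Algorithm~\ref{alg:solve} updates the residual recursively with fresh data, as in the golfing scheme \cite{Gross} and in SARAH \cite{SARAH}. It moves along the gradient of a soft maximum \cite{Nesterov} of the residual, which is a form of dual space preconditioning \cite{MPTD}.

\begin{algorithm}[ht]
\caption{$\Solve(S,g,\xi,\ell)$}\label{alg:solve}
\begin{algorithmic}
\STATE $h\gets\xi^2/(51\ell)$, $w\gets0$, $r\gets g$
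\WHILE{$\|r\|_\infty>\xi/2$}
\STATE $p_i\gets\sinh(r_i/h)\big/\sum_{j\in S}\cosh(r_j/h)$ for $i\in S$
\STATE $X\gets\textbf{query-new}(S)$, \quad $w\gets w+hp$, \quad $r\gets r-h\ip{X}{p}X$
\ENDWHILE
\STATE \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Let $|S|=k\ge1$. Suppose that $\|x\|_\infty\le1$ and that the eigenvalues of $\Sigma_S$ are at least $\rho$. Let $\|g\|_\infty\le1$, $\xi\in(0,1]$ and $\ell\ge\log(2k)$. With probability at least $1-(2k+1)e^{-\ell}$, Algorithm~\ref{alg:solve} stops within $1224\,k\ell/(\rho\xi^2)$ iterations, each of cost $O(k)$, and its output satisfies $\|\Sigma_Sw-g\|_\infty\le\xi$.
\end{proposition}

\paragraph{Screening procedure:} The loop of Algorithm~\ref{alg:screen} is a version of sequential thresholding \cite{HCN,MN}. Its first round would have to read all $d$ features, and we replace that round by a look at the tracker. The tracker is rebuilt only when more precision is required. Between rebuilds, line~9 of Algorithm~\ref{alg:main} corrects it for the motion of $\beta$, again in the manner of \cite{SARAH}. The costs of successive stages therefore combine as a maximum, as in \eqref{eq:H}, instead of a sum.

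\begin{algorithm}[ht]
\caption{$\Screen(\ell)$, called at stage $t$}\label{alg:screen}
\begin{algorithmic}
\IF{$N\lambda_t^2<\ell$}
\STATE $N\gets$ the least power of two with $N\lambda_t^2\ge\ell$, \quad $\lambda^\circ\gets\lambda_t$, \quad $v\gets\Est([d],N)$
\ENDIF
\STATE $F\gets\{j\notin S:|v_j|>(1-6\alpha)\lambda_t\}$
\REPEAT
\STATE $\ell\gets2\ell$, \quad $\tilde Z\gets\Est(F,\ell/\lambda_t^2)$, \quad $F\gets\{j\in F:|\tilde Z_j|>(1-6\alpha)\lambda_t\}$
\UNTIL{$\ell\ge\bar\ell_t$}
\STATE \textbf{return} $F$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees and Optimal Computational Complexity}\label{sec:guar}

Let $C(z)$ be the total cost of Algorithm~\ref{alg:main} up to the end of the last stage that begins with $\|Z^S\|_\infty\ge z$ (zero if there is none). Let $C^*$ be its total cost up to the end of the stage in which $S$ becomes $S^*$.

\begin{theorem}\label{th:main}
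Suppose Assumptions~\ref{a:lin}--\ref{a:bd} hold, and fix $z>0$. Algorithm~\ref{alg:main} stores $O(d)$ reals. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] $S\subseteq S^*$ at all times.
\item[(b)] $C(z)\le\kappa z^{-2}\big(d\log(s/\delta)+s\log J(z)\big)$. From then on, $S$ contains every $i$ with $|\beta^*_i|\ge2z/\rho$.
\item[(c)] The support is recovered from at most $\kappa\log(dJ/\delta)/b_1^2$ observations, and
\begin{align*}
C^*&\le\kappa\Big(dH_\delta+\frac{s\log(sJ)}{b_1^2}\Big)&&\text{if $s$ is known},\\
C^*&\le\kappa\Big(dH_\delta+\frac{s\log(sJ)+d\log\min\{s,J\}}{b_1^2}\Big)&&\text{otherwise}.
\end{align*}
\end{enumerate}
\end{theorem}

The leading term cannot be improved, whatever the relative sizes of the coefficients.

\begin{theorem}\label{th:lower}
Let $\delta\le1/100$. Let $c_1,\dots,c_s$ be reals with $|c_k|=b_k$, where $0<b_1\le\dots\le b_s$ and $\|c\|_2\le1/16$. There is a finite family of distributions with the following properties.
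\begin{enumerate}
\item[(a)] All members have the same law of $x$ and the non-zero coefficients $c_1,\dots,c_s$. They satisfy Assumptions~\ref{a:lin}--\ref{a:bd} with diagonal $\Sigma$ and $(\mu,\rho,L,M)=(0,3/4,1,2)$.
\item[(b)] If an adaptive, possibly randomized procedure reads at most $T$ entries and outputs $S^*$ with probability at least $1-\delta$ under every member, then
\[
T\ge\frac{(d-s+1)H_\delta}{320}.
\]
\end{enumerate}
\end{theorem}

This also applies to procedures whose cost is at most $T$ only on the event of success, since they can be interrupted at budget $T$. In adaptive sensing, related lower bounds for signals of equal strength are known for coordinate-wise procedures \cite{MN} and for the expected number of errors \cite{Castro}.

\begin{corollary}
Let $\delta\le1/100$, $\|c\|_2\le1/16$ and $d\ge2s\log(sJ)$. Fix $\mu\in[0,1)$, $\rho\le3/4$, $L\ge1$ and $M\ge2$. Over the distributions that satisfy Assumptions~\ref{a:lin}--\ref{a:bd} and have non-zero coefficients $c_1,\dots,c_s$, the least budget allowing support recovery with probability $1-\delta$ is $\Theta(dH_\delta)$. Algorithm~\ref{alg:main} attains this order when given $s$. It also does so without $s$ if $\delta\le1/J$ or if $b_1=b_s$.
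\end{corollary}

Indeed, the condition on $d$ gives $d-s\ge d/2$ and $s\log(sJ)/b_1^2\le dH_\delta$. In the last two cases, $\log\min\{s,J\}\le b_1^2H_\delta$.

For a concrete comparison, take the polynomially decaying coefficients studied in \cite{SBA}, namely $b_k\asymp s^{-1/2}(k/s)^\gamma$ with $\gamma\ge0$ fixed and $s\ge2$ known. The bounds on the total cost have the following orders.
\begin{center}
\begin{tabular}{lll}
\toprule
 & OOMP \cite{SBA} & Algorithm~\ref{alg:main}\\
\midrule
$\gamma=0$, any $d>s$ & $ds^2\log(s)\log(d/\delta)+s^5\log(s/\delta)$ & $ds\log(s/\delta)$\\
$\gamma>0$, $\gamma\ne\frac12$, $d>s^3$ & $d(s^{1+2\gamma}+s^2)\log(s)\log(d/\delta)$ & $ds^{1+2\gamma}\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{center}
Our bound in the second row already holds for $d\ge s\log s$.

\medskip\noindent\textbf{Remarks:}\\
$\bullet$ We treat $\mu$ as fixed, as do the corollaries of \cite{SBA}. Their Theorem~5.2 keeps finer track of $\mu$, and we make no optimality claim as $\mu\to1$.\\
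$\bullet$ We do not know whether the additional terms in Theorem~\ref{th:main}(c) are necessary.\\
$\bullet$ Lemma~\ref{lem:max} uses IC on all sets of size $s$. This is what \cite{SBA} assumes, although the argument there needs it only at $S^*$. The next section gives a result that uses neither form.

\section{Recovery without the Irrepresentable Condition}\label{sec:noic}

\begin{assumption}\label{a:rip2}
The eigenvalues of $\Sigma_S$ lie in $[\rho,L]\subset(0,\infty)$ whenever $|S|\le\bar s:=800(L/\rho)^2s$.
\end{assumption}

This holds for every $\Sigma$ with spectrum in $[\rho,L]$, whatever the ratio $L/\rho$. Irrelevant features may now have the largest scores. We therefore let them enter a working set and prune it later, following a pattern familiar from \cite{CoSaMP,Zhang11}. Each scan of the features is made at a constant confidence level. The repetitions that are needed for convergence then also drive down the error probability, so only one logarithm multiplies $d$.

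\begin{theorem}\label{th:noic}
Suppose Assumptions~\ref{a:lin}, \ref{a:bd} and~\ref{a:rip2} hold and $s$ is known. Put $G=\log(sJ/\delta)$. With probability at least $1-\delta$, the one-pass procedure of Appendix~\ref{app:noic} stops and returns $S^*$ at a cost of at most
\[
\kappa\,\frac{(d+s^2G)\,G}{b_1^2},
\]
where $\kappa$ depends only on $\rho,L,M$. The procedure stores $O(d)$ reals and does not know $b_1$.
\end{theorem}

For $d\ge2s^2G$, this is within a factor $O(G)$ of Theorem~\ref{th:lower}, whose family satisfies Assumption~\ref{a:rip2}. It is within a constant factor if moreover $b_1=b_s$ and $J\le s/\delta$. The guarantee concerns the final output only.

\appendix

\section{Proof of Lemma~\ref{lem:max}}

We first show that $\mu_S<1$ whenever $1\le|S|\le s$, by downward induction on $|S|$. Let $|S|<s$, and let $j$ attain the maximum that defines $\mu_S$. Since $s<d$, there is an index $i\notin S\cup\{j\}$. Put $T=S\cup\{i\}$. Projecting $x_j$ in $L^2$ onto the span of $x_T$, and then onto the span of $x_S$, gives
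\[
\gamma_j^S=(\gamma_j^T)_S+(\gamma_j^T)_i\,\gamma_i^S .
\]
Hence $\mu_S\le\mu_T\max\{1,\mu_S\}$. As $\mu_T<1$, this forces $\mu_S<1$.

For $u$ supported on $S$ and $j\notin S$, we have $(\Sigma u)_j=\ip{\gamma_j^S}{(\Sigma u)_S}$. This gives (i), and the same identity for $S^*$ gives (ii).

For (iii), fix $i\in S$. Let $w$ equal $1$ at $i$, $-\gamma_i^{S\setminus\{i\}}$ on $S\setminus\{i\}$, and $0$ elsewhere. Then $\ip{x}{w}$ is orthogonal to $x_{S\setminus\{i\}}$, so $w^t\Sigma u=u_i\|w\|_\Sigma^2$. The claim follows from $\|w\|_\Sigma^2\ge\rho$ and $\|w\|_1\le2$.

The first bound in \eqref{eq:cons} is (iii) for $u=\beta^*-\beta$. For the second, note that $Z(\beta)-Z^S=\Sigma(\beta^S-\beta)$ agrees with $Z(\beta)$ on $S$, and apply (i). \qed

\section{Proof of Proposition~\ref{prop:solve}}

We use Freedman's inequality \cite{Freedman}. If $(Y_n)$ is a martingale with $Y_0=0$, increments bounded in absolute value by $c$, and predictable quadratic variation $\langle Y\rangle_n$, then
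\begin{equation}\label{eq:freed}
\PP\big(\exists n:\ |Y_n|\ge u,\ \langle Y\rangle_n\le\nu\big)\le2\exp\Big(-\frac{u^2}{2\nu+2cu/3}\Big).
\end{equation}
For independent summands this is Bernstein's inequality.

Let $\psi(r)=h\log\big(k^{-1}\sum_i\cosh(r_i/h)\big)$. This function is convex and non-negative, $\psi(0)=0$, and
\[
\|r\|_\infty-h\log(2k)\le\psi(r)\le\|r\|_\infty .
\]
Its gradient is the vector $p$ of Algorithm~\ref{alg:solve}, and $\|p\|_1\le1$. Moreover, $h\,u^t\nabla^2\psi(r)u$ is the variance of a random variable with values among the $\pm u_i$, so it is at most $\|u\|_\infty^2$.

Let $a_n=\ip{X_n}{p_n}^2\in[0,1]$ at iteration $n$, with $p_n=0$ after termination. By Taylor's formula, iteration $n$ changes $\psi(r)$ by at most $-ha_n+ha_n/2$. Since $\psi(g)\le1$, we have $\sum_na_n\le2/h$ almost surely.

Put $V_n=\sum_{m\le n}\|p_m\|_\Sigma^2$, the sum of the conditional means of $a_1,\dots,a_n$. As $e^{-a}\le1-a/2$ on $[0,1]$, the process $\exp(V_n/2-\sum_{m\le n}a_m)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-\ell}$,
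\begin{equation}\label{eq:V}
V_\infty\le4/h+2\ell\le6/h .
\end{equation}
Before termination, $\|r\|_\infty>\xi/2\ge2h\log(2k)$. Convexity then gives
\[
\|p\|_1\|r\|_\infty\ge\ip{p}{r}\ge\psi(r)\ge\|r\|_\infty/2 .
\]
Thus $\|p\|_1\ge1/2$, and $\|p\|_\Sigma^2\ge\rho/(4k)$ by \eqref{eq:norms}. Under \eqref{eq:V} there are at most $24k/(\rho h)$ iterations, which is the announced number.

Finally, $g-\Sigma_Sw-r=h\sum_n(X_nX_n^t-\Sigma_S)p_n$. Each coordinate of this sum is a martingale with increments bounded by $2h$ and predictable variation at most $h^2V_n$. By \eqref{eq:freed} with $\nu=6h$, the probability that \eqref{eq:V} holds and some coordinate reaches $\xi/2$ in absolute value is at most $2k\exp(-\xi^2/(51h))=2ke^{-\ell}$. Since $\|r\|_\infty\le\xi/2$ at termination, the result follows. \qed

\section{Proof of Theorem~\ref{th:main}}

\subsection{A reference run}

The observations are i.i.d., so we may assume that lines 6 and 8 of Algorithm~\ref{alg:main} draw from one stream, called the main stream, and that lines 5 and 9 draw from independent streams. The \emph{reference run} is the algorithm with $F_t$ replaced by $[d]\setminus S$ in lines 6 and 7. Its selections and coefficients depend only on the main stream. Let $S_t,\beta_t$ be its state at the start of stage $t$. Put $U_t=S_{t+1}\setminus S_t$ and $\Delta_t=\beta_{t+1}-\beta_t$.

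We still execute lines 5 and 9 along the reference run, although they do not influence it. This defines $F'_t$ and $F_t$. The number of observations used in line 6 does not depend on the set of candidates. By induction on $t$, \emph{if $U_t\subseteq F_t$ for all $t$, the actual run has the same states, trackers and calls to \Screen{} as the reference run}.

We will use the following case of \eqref{eq:freed}. If $Y$ is a sum of independent centred variables, each bounded by $4/(An\eta\lambda)$, with total variance at most $12/(An)$, then
\begin{equation}\label{eq:bern}
\PP(|Y|>\eta\lambda)\le2\exp\Big(-\frac{An\eta^2\lambda^2}{24+8/3}\Big)\le2e^{-n\lambda^2}.
\end{equation}

Suppose that $S_t\subseteq S^*$, $\risk(\beta_t)\le4$ and $|S_t|\lambda_t^2\le K$. Then $\|\beta_t\|_\Sigma\le3$, and by \eqref{eq:norms},
\begin{equation}\label{eq:mom}
\E\big[x_j^2(y-\ip{x}{\beta_t})^2\big]\le4,\qquad
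|x_j(y-\ip{x}{\beta_t})|\le1+\frac{3\sqrt{K/\rho}}{\lambda_t}\le\frac{2}{\eta\lambda_t}.
\end{equation}
We say that an estimate of $Z_j(\beta_t)$ \emph{errs} if its error exceeds $\eta\lambda_t$. By \eqref{eq:bern} and \eqref{eq:mom},
\begin{equation}\label{eq:est}
\Est(F,\ell/\lambda_t^2)\text{ errs at a given $j\in F$ with probability at most }2e^{-\ell}.
\end{equation}

\begin{lemma}\label{lem:ref}
There is an event $\mathcal E$ of probability at least $1-\delta/10$, determined by the main stream, on which every stage of the reference run satisfies:
\begin{enumerate}
\item[(I)] $S_t\subseteq S^*$, $\|Z(\beta_t)\|_\infty\le\lambda_t$ and $\risk(\beta_t)\le4$;
\item[(II)] $|Z_j(\beta_t)|>(1-4\alpha)\lambda_t$ for $j\in U_t$, and $|Z_j(\beta_t)|\le(1-8\alpha)\lambda_t$ for $j\notin S^*$;
\item[(III)] $|S_{t+1}|\lambda_t^2\le K$, $\|\Sigma\Delta_t\|_\infty\le2\alpha\lambda_t$, and \Solve{} uses at most $\kappa\bar\ell_t/\lambda_t^2$ observations.
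\end{enumerate}
\end{lemma}

\begin{proof}
Property (I) holds at $t=0$. Assume (I) up to stage $t$, and (II) and (III) before stage $t$. Then \eqref{eq:est} applies. Except with probability $2de^{-\bar\ell_t}$, no coordinate of $\hat Z$ errs, and we assume this.

The first half of (II) follows from $\eta\le\alpha$. The second is Lemma~\ref{lem:max}(ii), since $\mu=1-8\alpha$. In particular $S':=S_{t+1}\subseteq S^*$. For $u\le t$, (II) and Cauchy--Schwarz give
\[
|U_u|\lambda_u^2/4\le\|Z_{S^*}(\beta_u)\|_2^2\le L\,\risk(\beta_u)\le4L .
\]
Therefore $|S'|\lambda_t^2\le16L\sum_{u\le t}(1-\alpha/2)^{2(t-u)}\le K$.

We have $\|\hat Z\|_\infty\le2\lambda_t$, so Proposition~\ref{prop:solve} applies to line 8 (if $S'=\emptyset$, take $\Delta_t=0$ below). Except with probability $(2s+1)e^{-\bar\ell_t}\le2de^{-\bar\ell_t}$, that line uses at most $\kappa|S'|\bar\ell_t\le\kappa\bar\ell_t/\lambda_t^2$ observations and yields $\|(\Sigma\Delta_t-\alpha\hat Z)_{S'}\|_\infty\le\alpha\eta\lambda_t$. Write
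\[
\Delta_t=\alpha(\beta^{S'}-\beta_t)+\theta .
\]
Since $\Sigma(\beta^{S'}-\beta_t)$ agrees with $Z(\beta_t)$ on $S'$, we get $\|(\Sigma\theta)_{S'}\|_\infty\le2\alpha\eta\lambda_t\le\alpha\lambda_t/4$. By Lemma~\ref{lem:max}(i), $\|\Sigma\Delta_t\|_\infty\le\frac54\alpha\lambda_t$. This completes (III).

For $j\in S'$, we obtain $|Z_j(\beta_{t+1})|\le(1-\alpha+\alpha/4)\lambda_t\le\lambda_{t+1}$. For $j\notin S'$, we have $|Z_j(\beta_t)|\le(1-2\alpha)\lambda_t$, hence $|Z_j(\beta_{t+1})|\le(1-\frac34\alpha)\lambda_t\le\lambda_{t+1}$. By \eqref{eq:norms}, $\|\theta\|_\Sigma\le2\alpha\eta\sqrt{K/\rho}\le\alpha$. As $\risk(\beta^{S'})\le1$, the triangle inequality in $L^2$ gives
\[
\risk(\beta_{t+1})^{1/2}\le2(1-\alpha)+\alpha+\alpha=2 .
\]
Thus (I) holds at $t+1$. The failure probabilities sum to at most $\sum_t4de^{-\bar\ell_t}\le\delta/10$.
\end{proof}

\subsection{Screening}

Let $Q_t$ be the number of entries $x_j$ with $j\notin S^*$ that are read in the \textbf{repeat} loops of stage $t$.

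\begin{lemma}\label{lem:screen}
Condition on a main stream in $\mathcal E$. With probability at least $1-0.35\,\delta$, every stage satisfies $U_t\subseteq F_t\subseteq S^*$ and $F_t'\subseteq S^*$. Moreover, $\E[Q_t]\le\kappa d\,\delta\log(1/\delta)/\lambda_t^2$.
\end{lemma}

\begin{proof}
Under the conditioning, $S_t,\beta_t,U_t$ and $\ell_t$ are deterministic, and $\ell_t\ge\log(100/\delta)>5$.

\emph{Accuracy of the trackers.} Each power of two $N$ is the size of at most one tracker. Give each size its own data stream. For the analysis, keep updating a tracker after it has been replaced. Condition on the tracker of size $N$ being created at a given stage $t_0\le t$, so that $\lambda^\circ=\lambda_{t_0}$. This event is independent of that tracker's stream.

At stage $t$, before line 9, the error $v_j-Z_j(\beta_t)$ is then a sum of independent centred variables. By \eqref{eq:mom}, those coming from the creation are bounded by $4/(AN\eta\lambda^\circ)$ and have total variance at most $4/(AN)$. For the update at stage $u\in[t_0,t)$, put $k=|S_{u+1}|$; there is no update if $k=0$. By (III) and \eqref{eq:norms},
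\[
\|\Delta_u\|_\Sigma^2\le4\alpha^2\lambda_u^2k/\rho,\qquad\|\Delta_u\|_1\le2\alpha\lambda_uk/\rho .
\]
So the summands of this update are bounded by $2\|\Delta_u\|_1/n_u\le4/(AN\lambda^\circ)$. Their total variance is at most $\|\Delta_u\|_\Sigma^2/n_u\le4\alpha\lambda_u/(AN\lambda^\circ)$. Since $\sum_{u\ge t_0}\lambda_u=2\lambda^\circ/\alpha$ and $\lambda^\circ\ge\lambda_t$, inequality \eqref{eq:bern} applies. Averaging over $t_0$,
\begin{equation}\label{eq:track}
\PP(\text{the tracker of size $N$ exists at stage $t$ and errs at $j$})\le2e^{-N\lambda_t^2}.
\end{equation}

\emph{No feature of $U_t$ is lost.} By (II), a test in \Screen{} can reject $j\in U_t$, or retain $j\notin S^*$, only if the estimate it uses errs at $j$. Fix one of the two calls at stage $t$, an index $j\in U_t$ and a deterministic $h\ge5$. If the argument of the call is at least $h$, the tracker it uses has $N\lambda_t^2\ge h$. Sum \eqref{eq:track} over these sizes, and \eqref{eq:est} over the rounds of the loop:
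\[
\PP(\text{the argument is at least $h$ and $j$ is rejected})\le\sum_{i\ge0}2e^{-2^ih}+\sum_{i\ge1}2e^{-2^ih}\le5e^{-h}.
\]
Suppose $U_t\ne\emptyset$. Taking $h=\ell_t$ and applying Markov's inequality to the number of rejected elements of $U_t$, we get $\PP(|F_t'|<|U_t|/2)\le10e^{-\ell_t}$. If $|F'_t|\ge|U_t|/2$, the second call has argument at least $\ell_t+\log|U_t|$. A union bound over $U_t$, with this value of $h$, gives
\[
\PP(U_t\not\subseteq F_t)\le15e^{-\ell_t}=0.15\,\delta/q_t^2 .
\]
Under either definition, the $q_t$ are distinct positive integers at the stages with $U_t\neq\emptyset$. These probabilities therefore sum to at most $\delta/4$.

\emph{No irrelevant feature is returned.} The last round of each call has $\ell\ge\bar\ell_t$. By \eqref{eq:est}, some call returns an index outside $S^*$ with probability at most $\sum_t4de^{-\bar\ell_t}\le\delta/10$.

\emph{Expected number of readings.} Fix $j\notin S^*$ and one call. The first round reads $x_j$ at most $4AN$ times, and only if the current tracker errs at $j$. A later round, with parameter $2\ell$, reads it at most $4A\ell/\lambda_t^2$ times, and only if the round with parameter $\ell$ erred at $j$. By \eqref{eq:track}, summed over the sizes with $N\lambda_t^2\ge\ell_t$, and by \eqref{eq:est}, the expected number of readings is at most
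\[
\frac{16A}{\lambda_t^2}\ \sup_{h\ge\ell_t}\sum_{i\ge0}2^ihe^{-2^ih}\le\frac{32A}{\lambda_t^2}\,\ell_te^{-\ell_t}\le\frac{\kappa\,\delta\log(1/\delta)}{\lambda_t^2}.
\]
Summing over $j$ and over the two calls finishes the proof.
\end{proof}

\subsection{Computational complexity bounds}

Condition on a main stream in $\mathcal E$. By \eqref{eq:cons} and (I), every stage with $m_t:=s-|S_t|\ge1$ satisfies
\begin{equation}\label{eq:level}
\lambda_t\ge\rho\,b_{m_t}/2\qquad\text{and}\qquad\lambda_t\ge\|Z^{S_t}\|_\infty/2 .
\end{equation}
In particular the reference run reaches $S^*$. Let $\tau$ be the last stage counted in $C(z)$, respectively in $C^*$, for the reference run. Then $\lambda_\tau\ge a$, where $a=z/2$, respectively $a=\rho b_1/2$. It follows that
\[
\tau+1\le\kappa J(a),\qquad\tau+1\le\sum_{t\le\tau}\lambda_t^{-2}\le\kappa/a^2 .
\]
By Lemma~\ref{lem:screen} and Markov's inequality, in each of the two cases $\sum_{t\le\tau}Q_t\le\kappa d\log(1/\delta)/a^2$ except with probability $\delta/4$.

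We work from now on under these two events, $\mathcal E$, and the event of Lemma~\ref{lem:screen}. Their intersection has probability at least $1-\delta$. On it the actual run follows the reference run, which proves (a). The memory bound is clear, since all means are computed on the fly.

For $t\le\tau$ we have $|F'_t|\le m_t$ and $q_t\le s$. With $\ell^*=\log(s/\delta)$, both arguments of \Screen{} are thus at most
\[
\ell_t^+:=\log(300\,m_tq_t^2/\delta)\le\kappa\ell^*\le\kappa\bar\ell_t .
\]
The \textbf{repeat} loops and lines 6 and 8 use at most $\kappa\bar\ell_t/\lambda_t^2$ observations. Apart from the $Q_t$ entries already counted, they read only $y$ and coordinates in $S^*$. Scanning $v$ costs $O(d)$ per stage. Let $P$ be the number of observations used to create and update trackers up to stage $\tau$; each costs $O(d)$. Using $s\log d\le d+s\log s$, the total cost is at most
\begin{equation}\label{eq:cost}
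\kappa\Big(dP+\frac{d\log(1/\delta)+s\log(sJ(a))}{a^2}\Big).
\end{equation}
The number of observations is at most $P+\kappa\log(dJ(a)/\delta)/a^2$.

\emph{A first bound on $P$.} Tracker sizes are distinct powers of two, each at most $2N^*$, where $N^*=\max_{t\le\tau}\ell_t^+/\lambda_t^2$. Creations therefore use at most $\kappa N^*\le\kappa\ell^*/a^2$ observations. Every tracker satisfies $N(\lambda^\circ)^2\le\kappa\ell^*$, so (III) gives
\begin{equation}\label{eq:nt}
n_t\le\kappa\ell^*|S_{t+1}|\le\kappa\ell^*/\lambda_t^2 .
\end{equation}
Hence $P\le\kappa\ell^*/a^2$. This proves the cost bound in (b) and the bound on observations in (c). The last sentence of (b) is \eqref{eq:cons} with $\beta=\beta^S$.

\emph{A second bound on $P$.} By \eqref{eq:nt}, the updates at stages with $\lambda_t>s^{-1/2}$ use at most $\kappa s\ell^*$ observations. Over the whole life of one tracker, the definition of $n_t$ gives $\sum_t(n_t-1)\le\kappa sN(\lambda^\circ)^2$. This is at most $\kappa s\ell^*$ for the last tracker created with $\lambda^\circ>s^{-1/2}$, if there is one. It is at most $\kappa N$ for each tracker created with $\lambda^\circ\le s^{-1/2}$. These cases cover all updates, so
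\[
P\le\kappa\,(N^*+s\ell^*+a^{-2}).
\]

Now take $a=\rho b_1/2$, so that $a^{-2}\le\kappa H_\delta$. Since $\|\beta^*\|_2^2\le1/\rho$, the index $k=\lceil s/2\rceil$ satisfies $b_k^2\le2/(\rho s)$. It also satisfies $\log(k/\delta)\ge\ell^*/2$, whence $s\ell^*\le\kappa H_\delta$. Finally, \eqref{eq:level} gives
\[
N^*\le\kappa\max_{t\le\tau}\frac{\log(m_t/\delta)+\log q_t}{b_{m_t}^2}.
\]
If $s$ is known, then $q_t=m_t$ and $N^*\le\kappa H_\delta$. Otherwise $q_t\le\min\{s,\kappa J\}$, and $N^*\le\kappa(H_\delta+b_1^{-2}\log\min\{s,J\})$. Substituting into \eqref{eq:cost} proves (c). \qed

\section{Proof of Theorem~\ref{th:lower}}

\paragraph{The family.} Let $k$ attain the maximum in \eqref{eq:H}. We hide only the $m=\lfloor\sqrt k\rfloor$ smallest coefficients, which keeps the response bounded. Put $b=b_m\le b_k$. Then
\begin{equation}\label{eq:m}
\sum_{i\le m}b_i\le\frac mk\sum_{i\le k}b_i\le\frac1{16},\qquad
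b^2\le\frac{\|c\|_2^2}{k-m+1}\le\frac1{256m},\qquad
\log\frac k\delta\le2\log\frac m\delta .
\end{equation}

Let $\zeta_1,\dots,\zeta_d$ be independent uniform signs. The first $s-m$ coordinates are called \emph{fixed}, and carry the coefficients $\beta^*_j=c_{m+j}$. For them, define recursively
\[
x_j=\zeta_j\,\mathbf 1\Big\{\Big|\sum_{i<j}\beta_i^*x_i\Big|\le\frac18\Big\}.
\]
These variables are martingale differences, hence centred and uncorrelated. The partial sums have variance at most $1/256$, so $\E[x_j^2]\ge3/4$ by Chebyshev's inequality. The partial sums never exceed $3/16$ in absolute value.

The other coordinates are \emph{free}, with $x_j=\zeta_j$. A member of the family is specified by distinct free positions $\pi=(\pi_1,\dots,\pi_m)$. We set $\beta^*_{\pi_i}=c_i$, and all other free coefficients are zero. By \eqref{eq:m}, $|\ip{x}{\beta^*}|\le1/4$. Let $y=\pm1/2$ with conditional probabilities $1/2\pm\ip{x}{\beta^*}$. This proves (a).

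\paragraph{Removing one coefficient.} Consider a procedure as in (b), with output $\hat S$. We may assume that its queries are non-empty, so it makes at most $T$ of them. Draw $\pi$ uniformly, and let $\QQ$ be the joint law of $\pi$ and the run. Let $\PP_i$ be the same law with $c_i$ replaced by $0$. Under both laws, $S^*$ denotes $[s-m]\cup\{\pi_1,\dots,\pi_m\}$. Put $D=d-s+1\ge2$, $n=\lfloor4T/D\rfloor$, and
\[
E_i=\{\hat S\ne S^*\text{ and coordinate $\pi_i$ is read at most $n$ times}\}.
\]
Under $\PP_i$, given the run and the other positions, $\pi_i$ is uniform on $D$ values. At most one of them makes $\hat S=S^*$, and fewer than $D/4$ are read more than $n$ times. Hence $\PP_i(E_i)\ge1/4$.

\paragraph{Likelihood ratios.} Fix $\pi$. A query that omits $y$ has the same law under $\QQ$ and $\PP_i$, and we assign it the likelihood ratio $1$. For a query of $(x_F,y)$, take as base measure the law of $x_F$ times the uniform law of $y$, with expectation $\E_0$. The density under $\QQ$ is
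\[
f=1+4y\,\E[\ip{x}{\beta^*}|x_F]\in[1/2,3/2].
\]
Under $\PP_i$ it is $f_i=f-\phi_i$, where $\phi_i=4yc_ix_{\pi_i}\mathbf 1\{\pi_i\in F\}$. We have
\[
\E_\QQ[f_i/f]=1,\qquad\E_\QQ[f_if_j/f^2]=1+\E_0[\phi_i\phi_j/f].
\]
For $i=j$, the last term is at most $8b^2$. For $i\ne j$ with $\pi_i,\pi_j\in F$, average first over the two signs $x_{\pi_i},x_{\pi_j}$. This produces a mixed second difference of $u\mapsto1/u$, whose second derivative is at most $16$ on $[1/2,3/2]$. Thus
\[
\E_0[\phi_i\phi_j/f]\le16(2b_i)^2(2b_j)^2\le256b^4 .
\]

Let $\Gamma_i$ be the product of the ratios $f_i/f$ over the first $n$ queries containing $\pi_i$, or over all of them if there are fewer. In the product $\Gamma_i\Gamma_j$, at most $n$ queries contribute two ratios. Every other query contributes a factor of conditional mean $1$. Dividing each factor by its conditional mean gives a martingale of mean $1$, so
\[
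\E_\QQ[\Gamma_i^2]\le e^{8nb^2},\qquad\E_\QQ[\Gamma_i\Gamma_j]\le e^{256nb^4}\quad(i\ne j).
\]

\paragraph{Conclusion.} On $E_i$, the product $\Gamma_i$ is the full likelihood ratio $d\PP_i/d\QQ$. Since $\QQ(\hat S\ne S^*)\le\delta$, Cauchy--Schwarz gives
\[
\frac14\le\frac1m\sum_i\PP_i(E_i)\le\E_\QQ\Big[\mathbf 1\{\hat S\ne S^*\}\frac1m\sum_i\Gamma_i\Big]\le\sqrt{\delta\Big(\frac{e^{8nb^2}}m+e^{256nb^4}\Big)} .
\]
So either $8nb^2\ge\log\frac m{32\delta}$ or $256nb^4\ge\log\frac1{32\delta}$. In the second case, \eqref{eq:m} and $\log\frac1{32\delta}\ge1$ give $nb^2\ge m\log\frac1{32\delta}\ge\log\frac m{32\delta}$. As $m/\delta\ge100$, in both cases
\[
8nb^2\ge\log\frac m{32\delta}\ge\frac15\log\frac m\delta\ge\frac1{10}\log\frac k\delta .
\]
Therefore $n\ge H_\delta/80$, and $T\ge nD/4\ge DH_\delta/320$. \qed

\section{Proof of Theorem~\ref{th:noic}}\label{app:noic}

Write $D(W)=\risk(\beta^W)-\risk(\beta^*)=\|\beta^W-\beta^*\|_\Sigma^2\in[0,1]$. Adding $Z_U^W/L$ to $\beta^W$ shows that
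\begin{equation}\label{eq:gain}
D(W\cup U)\le D(W)-\|Z^W_U\|_2^2/L\qquad\text{whenever }|U|\le\bar s .
\end{equation}
We call $W$ \emph{admissible} at level $\lambda\in(0,1]$ if
\[
|W|\le\min\{\bar s-s,\ 2L/\lambda^2\}\qquad\text{and}\qquad D(W)\le784Ls\lambda^2/\rho^2 .
\]

\subsection{Two subroutines}

In this subsection $W$ is admissible at level $\lambda$, $k=|W|$, and $\delta'\le1/16$.

\paragraph{$\Fit(W,\lambda,\delta')$.} If $W=\emptyset$, return $0$. Otherwise start from $\beta=0$, and perform one step for each $a\in\{1,1/2,1/4,\dots\}$ larger than $\frac\lambda2\sqrt{\rho/k}$, in decreasing order. The number $I$ of steps is at most $\kappa J(\lambda)$. Put $\ell=\log(5kI/\delta')$. In the step for $a$, compute the empirical scores $\hat Z_W$ at $\beta$ from $\lceil A'\ell(a^{-2}+k)\rceil$ new observations. Then add $2a\,\Solve(W,\hat Z_W/(2a),1/8,\ell)$ to $\beta$. Here $A'$ is a large enough constant depending on $\rho$ and $L$.

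Suppose that $\|Z_W(\beta)\|_\infty\le a$ before this step, as is the case for $a=1$. By \eqref{eq:norms},
\[
\|\beta-\beta^W\|_\Sigma\le a\sqrt{k/\rho},\qquad\risk(\beta)\le1+ka^2/\rho,\qquad\|\beta\|_1\le\sqrt{k/\rho}+ka/\rho .
\]
Bernstein's inequality then gives $\|\hat Z_W-Z_W(\beta)\|_\infty\le a/4$ except with probability $2ke^{-\ell}$. By Proposition~\ref{prop:solve}, the updated $\beta$ satisfies $\|Z_W(\beta)\|_\infty\le a/2$, except with further probability $3ke^{-\ell}$. Hence, with probability at least $1-\delta'$, the output $\tilde\beta$ satisfies
\begin{equation}\label{eq:fit}
\|\tilde\beta-\beta^W\|_\Sigma\le\lambda/2,\quad\text{at a cost of at most }\kappa s^2\lambda^{-2}\log(sJ(\lambda)/\delta').
\end{equation}

\paragraph{$\Grow(W,\lambda,\delta')$.} Compute $\tilde\beta=\Fit(W,\lambda,\delta')$ and set $F=[d]\setminus W$. For $\ell=8,16,32,\dots$, up to the first value that is at least $\log(2d/\delta')$, do the following.
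\begin{itemize}
\item Compute the empirical scores of $F$ at $\tilde\beta$ from $\lceil A'\ell/\lambda^2\rceil$ new observations. Keep in $F$ the features whose empirical score exceeds $2\lambda$ in absolute value.
\item If $|F|>\bar s+de^{-\ell/2}$, abort and return $W$.
\end{itemize}
If no abort occurs, return $W\cup F$. Because of the abort rule, this loop always costs at most $\kappa\lambda^{-2}(d+s\log(d/\delta'))$.

Under \eqref{eq:fit}, we have $\|Z(\tilde\beta)-Z^W\|_\infty\le\lambda/2$, $\risk(\tilde\beta)\le2$ and $\|\tilde\beta\|_1\le\kappa/\lambda$. By Bernstein's inequality, each empirical score is within $\lambda$ of $Z_j^W$ except with probability $2e^{-\ell}$.

Call $j$ \emph{weak} if $|Z_j^W|\le\lambda$, and \emph{strong} if $|Z_j^W|>3\lambda$. A call to \Grow{} is \emph{regular} if \eqref{eq:fit} holds and no weak feature is added. This has probability at least $1-2\delta'$. At most $784(L/\rho)^2s$ features are not weak, since otherwise a set of at most $\bar s$ of them would contradict \eqref{eq:gain}. By Markov's inequality for the number of surviving weak features, an abort has probability at most $\sum_\ell2e^{-\ell/2}<0.04$ under \eqref{eq:fit}. A given strong feature fails some test with probability at most $\sum_\ell2e^{-\ell}<0.01$. Therefore
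\begin{equation}\label{eq:half}
\PP(\text{the call is regular and adds }j)\ge1/2\qquad\text{for each strong }j .
\end{equation}

\subsection{The procedure and its analysis}

Start from $W=\emptyset$. At level $t=0,1,2,\dots$, put
\[
\lambda=2^{-t},\qquad r_t=\Big\lceil\frac{4L}\rho\log\frac{4\bar s(t+1)^2}\delta\Big\rceil,\qquad\delta'=\frac{\delta}{8(r_t+1)(t+1)^2},
\]
and proceed as follows.
\begin{enumerate}
\item Repeat $r_t$ times: $W\gets\Grow(W,\lambda,\delta')$.
\item Compute $\tilde\beta=\Fit(W,\lambda,\delta')$. Keep in $W$ only the $\min\{s,|W|\}$ indices with the largest $|\tilde\beta_i|$.
\item If $|W|=s$ and $|\tilde\beta_i|>13\lambda/\rho$ for all $i\in W$, return $W$.
\end{enumerate}

\paragraph{Admissibility.} Suppose that level $t$ starts with $|W|\le s$ and $D(W)\le784Ls\lambda^2/\rho^2$, as level $0$ does. While all calls are regular, \eqref{eq:gain} shows that each added feature lowers $D$ by at least $\lambda^2/L$. So at most $\min\{784(L/\rho)^2s,\ L4^t\}$ features are added during level $t$. If the same held at earlier levels, then $|W|\le\sum_{u\le t}L4^u\le2L/\lambda^2$, and $W$ stays admissible.

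\paragraph{Contraction.} Let $B_0$ be the number of $i\in S^*$ with $|\beta^*_i|\le6\lambda/\rho$, and let $B=\max\{B_0,1\}$. Put $V=S^*\setminus W$ and $D=D(W)$. Then $D=\ip{\beta^*_V}{Z^W_V}$ and $D\ge\rho\|\beta_V^*\|_2^2$, so
\[
\|Z_V^W\|_2^2\ge\rho D,\qquad|V|\le B+\frac{\rho D}{36\lambda^2}.
\]
If $D>D_*:=36B\lambda^2/\rho$, then $9\lambda^2|V|\le\rho D/2$. The squared scores of the strong features therefore sum to at least $\rho D/2$.

Let $Y_r$ equal $D(W)$ after $r$ calls at this level if these calls were all regular and $D(W)>D_*$, and let $Y_r=0$ otherwise. Since $D(W)$ does not increase during step 1, \eqref{eq:gain} and \eqref{eq:half} give
\[
\E[Y_{r+1}]\le\Big(1-\frac{\rho}{4L}\Big)\E[Y_r].
\]
As $Y_0\le\bar sD_*$, Markov's inequality yields $\PP(Y_{r_t}>0)\le\delta/(4(t+1)^2)$. An irregular call, or a failure of \eqref{eq:fit} in step 2, has probability at most $2(r_t+1)\delta'=\delta/(4(t+1)^2)$. Outside these events,
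\begin{equation}\label{eq:err}
\|\tilde\beta-\beta^*\|_2\le\frac{\sqrt{D_*}+\lambda/2}{\sqrt\rho}\le\frac{7\lambda\sqrt B}\rho .
\end{equation}

The restriction of $\tilde\beta$ to the pruned set is a best $s$-sparse approximation of $\tilde\beta$. It is thus within $14\lambda\sqrt s/\rho$ of $\beta^*$. After pruning, $D(W)\le784Ls(\lambda/2)^2/\rho^2$, as required at the next level. By induction, with probability at least $1-\sum_t\delta/(2(t+1)^2)\ge1-\delta$, all calls are regular and \eqref{eq:fit} and \eqref{eq:err} hold at every level. We work on this event.

\paragraph{Correctness.} Suppose that the procedure returns $W\ne S^*$. Since $|W|=s$, the set $W$ contains at least $B_0$ indices with $|\beta^*_i|\le6\lambda/\rho$. It also contains an index outside $S^*$, so there are at least $B$ such indices. At each of them $|\tilde\beta_i-\beta^*_i|>7\lambda/\rho$, which contradicts \eqref{eq:err}.

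\paragraph{Termination and cost.} Once $\lambda<\rho b_1/20$, we have $B=1$. By \eqref{eq:err}, $|\tilde\beta_i|>13\lambda/\rho$ on $S^*$ and $|\tilde\beta_i|\le7\lambda/\rho$ elsewhere, so the procedure stops. Every level reached thus has $\lambda\ge\rho b_1/40$ and $t+1\le\kappa J$. It follows that $r_t\le\kappa G$ and $\log(1/\delta')\le\kappa G$. Using $s\log d\le d+s\log s$, level $t$ costs at most $\kappa4^tG(d+s^2G)$. Summing this geometric series completes the proof. \qed

\end{document}
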